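\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\kk}{\mathsf{k}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\tp}{^{\mathrm{t}}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\qed}{\hfill$\blacksquare$}
\begin{document}

\title{Optimal Robustness of Decomposable Pseudodistance Criteria in Continuous Families}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How robust can an estimator be if it minimizes a decomposable pseudodistance, that is, the sample mean of a loss function? With bias and contamination both measured in total variation, the following answers are obtained.\medskip\newline
\textbf{(i)} Every family of $M$ distributions admits such an estimator with bias at most $17\varepsilon\ln M$ at every contamination level $\varepsilon$. The order $\ln M$ is optimal.\newline
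\textbf{(ii)} Every compact family of metric dimension $D$ admits one Fisher consistent estimator of this type with bias $O(D\varepsilon\ln(1/\varepsilon))$ for all small $\varepsilon$. No smoothness is needed, and the logarithm cannot be removed.\newline
\textbf{(iii)} For bounded densities the estimator in (i) also has sampling error of the optimal order. For bounded and well separated densities the best factor is $\sqrt{\ln M}$, up to a logarithm of the separation.\newline
\textbf{(iv)} In smooth bivariate location families, all smooth decomposable criteria can be arbitrarily more sensitive to gross errors than a simple estimating equation.\medskip\newline
The upper bounds rest on a duality between loss functions and flows in directed networks.
\end{abstract}
\tableofcontents

\section{BASIC CONCEPTS AND RESULTS}

Let $\cP=\{P_\theta:\theta\in\Theta\}$ be a family of at least two distinct probability measures on $(\mathcal X,\mathcal A)$, with densities $p_\theta$ w.r.t.\ a probability measure $\lambda$. Let $P_n$ be the empirical measure of $n$ independent observations with an arbitrary law $Q$. We put
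\[
Q\cdot w=\int w\dd Q,\qquad \|P-Q\|=\sup_{|w|\le1}(P-Q)\cdot w,\qquad [w]=\tfrac12(\sup w-\inf w),
\]
so that $\|P-Q\|\le2$ and
\begin{equation}
|(P-Q)\cdot w|\le\|P-Q\|\,[w].\tag{1}
\end{equation}

In a nonatomic family the $\phi$-divergence between $P_\theta$ and $P_n$ does not depend on $\theta$. One of the remedies studied by Broniatowski and Vajda (2009) is to use a \textsl{decomposable pseudodistance}
\[
\mathfrak D(P_\theta,Q)=\mathfrak D^0(P_\theta)+\mathfrak D^1(Q)+Q\cdot\rho_\theta ,
\]
which for $Q\in\cP$ is nonnegative and vanishes only at $Q=P_\theta$. Here $P_n$ can be substituted for $Q$ without smoothing. The price is the loss of the information processing property, which these authors regarded as probably dispensable. They compared particular pseudodistances by means of influence functions. The present paper determines what the whole class can achieve.

\paragraph{Definition 1.1.}
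A \textbf{contrast} is a collection $\rho=(\rho_\theta)$ of functions, integrable under all members of $\cP$, such that $P_\theta\cdot\rho_\theta<P_\theta\cdot\rho_{\tilde\theta}$ whenever $\tilde\theta\ne\theta$. By $T(Q)$ we denote the set of minimizers of $\theta\mapsto Q\cdot\rho_\theta$. Any $\theta_n\in T(P_n)$ is a \textbf{minimum pseudodistance estimate}.\medskip

A decomposable pseudodistance gives a contrast when $\mathfrak D^0(P_\theta)$ is absorbed in $\rho_\theta$. Conversely, a bounded contrast gives the decomposable pseudodistance $Q\cdot\rho_\theta-\inf_{\tilde\theta}Q\cdot\rho_{\tilde\theta}$. Thus we deal with all Fisher consistent $M$-estimators defined by global minimization. They include the MLE, the subdivergence estimators, the power pseudodistance estimators of Basu et al.\ (1998) and the R\'enyi pseudodistance estimators (see also Jones et al.\ (2001) and Fujisawa and Eguchi (2008)). For the last ones $\rho_\theta=-\alpha^{-1}p_\theta^\alpha/(P_\theta\cdot p_\theta^\alpha)^{\alpha/(1+\alpha)}$.

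\paragraph{Definition 1.2.}
The \textbf{maximal bias} and the \textbf{bias factor} of a contrast are
\[
b_\rho(\varepsilon)=\sup\bigl\{\|P_{\tilde\theta}-P_\theta\|:\ \theta\in\Theta,\ \|Q-P_\theta\|\le\varepsilon,\ \tilde\theta\in T(Q)\bigr\},\qquad
\gamma(\rho)=\sup_{\varepsilon>0}\frac{b_\rho(\varepsilon)}{\varepsilon}.
\]
Here $Q$ ranges over the laws under which all $\rho_\theta$ are integrable. We put $b_\rho(\varepsilon)=2$ if $T(Q)$ is empty for one of the laws considered.\medskip

The functional minimizing $\|P_\theta-Q\|$ has bias at most $2\varepsilon$ in every family (Donoho and Liu (1988)). A constant factor is also attained from samples, see Yatracos (1985), Devroye and Lugosi (2001) and Chen et al.\ (2016). However, these procedures minimize a supremum or run a tournament of tests. Like the superdivergences, their criteria are not decomposable.

Much less is known about decomposable criteria in general families. Kernel criteria are robust in their own metric, which is weaker than total variation (Briol et al.\ (2019), Ch\'erief-Abdellatif and Alquier (2022)). The best general bound in total variation known to us is that of Gopi et al.\ (2020), whose flattened likelihood has bias $O(\sqrt{\varepsilon\ln M})$ in families of $M$ distributions. This gives no bound on the factor. The classical criteria have no such bound even for $M=2$.

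\paragraph{Example 1.1.}
Let $\lambda$ be uniform on $[0,1]$, $p_0=1$ and $p_1=1+as$. Here $s$ is symmetrically distributed, with $|s|=k>1$ on a set of measure $k^{-2}$ and $|s|=1$ elsewhere. Let $Q$ be $P_0$ contaminated with weight $2a/k$ by the uniform law on $\{s=k\}$. For the MLE, and for the power and R\'enyi contrasts of any fixed order, Taylor expansion at $a=0$ gives
\[
Q\cdot(\rho_1-\rho_0)=\tfrac12a^2\lambda\cdot s^2-2a^2+O(a^3)<0
\]
for small $a>0$. Since $\|P_1-P_0\|\ge a$ and $\|Q-P_0\|\le4a/k$, we get $\gamma(\rho)\ge k/4$, where $k$ is arbitrary.\medskip

Our main result, contained in Theorems 3.1.1 and 4.1.1, is that for $M\ge4$
\begin{equation}
\tfrac12\lfloor\log_2M\rfloor\ \le\ \sup_{|\cP|\le M}\ \inf_\rho\ \gamma(\rho)\ \le\ 17\ln M.\tag{2}
\end{equation}
Its counterpart for infinite families of finite dimension is the sharp rate $\varepsilon\ln(1/\varepsilon)$ of Corollaries 3.2.1 and 4.1.1. Section 2 constructs the contrasts, Section 3 studies the estimators and Section 4 proves the lower bounds. The numerical constants are not optimized.

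\section{CONSTRUCTION OF PSEUDODISTANCES}

\subsection{An inequality for balanced networks}

A \textsl{network} on a finite set $V$, $|V|\ge2$, is a system of weights $\pi_e\ge0$ on the ordered pairs $e=(i,j)$ of distinct points. It is \textsl{balanced} if $\sum_j\pi_{ij}=\sum_j\pi_{ji}$ for all $i$. It is \textsl{irreducible} if any point can be reached from any other along pairs of positive weight. Both properties are assumed in this subsection. We put
\[
\nabla_e\varphi=\varphi_i-\varphi_j,\qquad (L\varphi)_i=\sum_j\pi_{ij}(\varphi_i-\varphi_j),\qquad \|a\|_\pi^2=\sum_e\pi_ea_e^2 .
\]
Reversing all pairs replaces $L$ by its transpose $L\tp$. For a pair $f=(i,j)$ the equation $Lu^f=\mathbf 1_i-\mathbf 1_j$ has a solution, unique up to an additive constant. We put
\[
\Pi_{ef}=\nabla_eu^f .
\]

\paragraph{Lemma 2.1.1.}
For $\varphi>0$ let $\mathcal E(\varphi)=\sum_i(L\varphi)_i\ln\varphi_i$. If $a_e\ge0$ and $\alpha_i=\sum_{e\ni i}\pi_ea_e^2$, then
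\begin{equation}
\Bigl(\sum_e\pi_ea_e|\nabla_e\varphi|\Bigr)^2\le2\,\mathcal E(\varphi)\sum_i\alpha_i\varphi_i.\tag{3}
\end{equation}

\paragraph{Proof.}
By the balance and the inequality $t\ln t-t+1\ge(\sqrt t-1)^2$,
\[
\mathcal E(\varphi)=\sum_{i,j}\pi_{ij}\Bigl(\varphi_j\ln\frac{\varphi_j}{\varphi_i}-\varphi_j+\varphi_i\Bigr)\ge\sum_{i,j}\pi_{ij}\bigl(\sqrt{\varphi_i}-\sqrt{\varphi_j}\bigr)^2 .
\]
Now use $|\nabla_e\varphi|\le|\sqrt{\varphi_i}-\sqrt{\varphi_j}|\sqrt{2(\varphi_i+\varphi_j)}$ and the Cauchy--Schwarz inequality.\qed\medskip

Let $\mu$ be a positive probability vector on $V$, identified with a diagonal matrix, and let
\[
\kk_t=\exp(-t\mu^{-1}L)\,\mu^{-1}.
\]
This is the transition density w.r.t.\ $\mu$ of an irreducible Markov chain with stationary law $\mu$. It is positive for $t>0$, its rows and columns have $\mu$-mean one, and $\kk_{2t}=\kk_t\mu\kk_t$. As $t\to\infty$ it tends exponentially fast to the matrix of ones.

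A column $\varphi=\kk_t(\cdot,z)$ solves $\mu\,\partial_t\varphi=-L\varphi$. Hence $\sum_i\mu_i\varphi_i\ln\varphi_i$ has derivative $-\mathcal E(\varphi)$ and decreases from $\ln(1/\mu_z)$ to $0$. Consequently
\begin{equation}
\int_0^\infty\sum_z\mu_z\,\mathcal E(\kk_t(\cdot,z))\dd t=\sum_z\mu_z\ln\frac1{\mu_z}\le\ln|V|.\tag{4}
\end{equation}
The same holds for the rows $\kk_t(z,\cdot)$, with $\mathcal E$ taken in the reversed network.

\paragraph{Theorem 2.1.1.}
Let $S\subset V$, $|S|\ge2$. Let $a,b$ be nonnegative functions of pairs, at least one of which vanishes outside $S\times S$. Then
\begin{equation}
\sum_{e,f}\pi_e\pi_f\,a_eb_f\,|\Pi_{ef}|\le16\ln|S|\ \|a\|_\pi\|b\|_\pi.\tag{5}
\end{equation}

\paragraph{Proof.}
Reversal of the network transposes $(|\Pi_{ef}|)$, so we may assume that $b$ vanishes outside $S\times S$. By continuity and homogeneity we may assume $a>0$ and $\|a\|_\pi=\|b\|_\pi=1$.

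Let $h(i,z)$ be the probability that the chain with jump rates $\pi$, started at $i$, first visits $S$ at $z$. The weights $\pi^S_{zz'}=\sum_j\pi_{zj}h(j,z')\ge\pi_{zz'}$ form an irreducible network on $S$. Denote its operator by $L_S$. For a function $\varphi$ on $S$, the function $h\varphi$ extends $\varphi$ to $V$, and
\begin{equation}
Lh\varphi=L_S\varphi\ \text{ on }S,\qquad Lh\varphi=0\ \text{ outside }S.\tag{6}
\end{equation}
Summation over $V$ shows that the columns of $L_S$ have zero sums, so $\pi^S$ is balanced.

Put $\alpha_i=\sum_{e\ni i}\pi_ea_e^2$ and $\beta_i=\sum_{f\ni i}\pi_fb_f^2$. Each has total mass 2, so $\mu=(h\tp\alpha+\beta)/4$ is a positive probability vector on $S$. Let $\kk_t$ be the kernel defined by $L_S$ and $\mu$. By (6), for $f=(i,j)\in S\times S$ we can take $u^f=h\int_0^\infty\kk_t(\mathbf 1_i-\mathbf 1_j)\dd t$. Since $\kk_{2t}=\kk_t\mu\kk_t$,
\[
\Pi_{ef}=2\int_0^\infty\sum_{z\in S}\mu_z\,\nabla_e\bigl(h\kk_t(\cdot,z)\bigr)\,\nabla_f\kk_t(z,\cdot)\dd t .
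\]
Hence the left side of (5) is at most $2\int_0^\infty\sum_z\mu_zX_{t,z}Y_{t,z}\dd t$, where
\[
X_{t,z}=\sum_e\pi_ea_e\bigl|\nabla_e\bigl(h\kk_t(\cdot,z)\bigr)\bigr|,\qquad Y_{t,z}=\sum_f\pi_fb_f\,|\nabla_f\kk_t(z,\cdot)| .
\]
For $\varphi=h\kk_t(\cdot,z)$ we have $\sum_i\alpha_i\varphi_i\le4$ because $h\tp\alpha\le4\mu$. By (6), $\mathcal E(\varphi)$ equals the quantity $\mathcal E(\kk_t(\cdot,z))$ of the network $\pi^S$. Thus (3) and (4) give
\[
\int_0^\infty\sum_z\mu_zX_{t,z}^2\dd t\le8\ln|S| .
\]
To treat $Y$, apply (3) in the reversed network $\pi^S$ with the coefficients $b'_f=b_f\pi_f/\pi_f^S$, where $0/0=0$. As $\pi^S_fb_f'^2\le\pi_fb_f^2$ and $\beta\le4\mu$, the same bound follows for $Y$. The Cauchy--Schwarz inequality completes the proof.\qed

\paragraph{Remark 2.1.1.}
For symmetric weights and $S=V$, inequality (5) is known as the localization of electrical flows. Schild et al.\ (2018) proved it with $\ln^2|V|$, and Gurel-Gurevich et al.\ (2026) obtained the sharp order $\ln|V|$. The control of such sums by entropy comes from this literature, and no novelty is claimed for that idea. Here we need directed weights, and a bound that depends on $|S|$ only.

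\paragraph{Corollary 2.1.1.}
Let $V\subset\{1,\dots,M\}$. Let either $\Lambda_{ij}=17\ln M$ for all pairs, or $\Lambda_{ij}=200\ln\max(i,j)$ for all pairs. Then for $b\ge0$
\begin{equation}
\sum_e\frac{\pi_e}{\Lambda_e}\Bigl(\sum_f|\Pi_{ef}|\,\pi_fb_f\Bigr)^2\le\Bigl(\frac{16}{17}\Bigr)^2\sum_f\pi_f\Lambda_fb_f^2.\tag{7}
\end{equation}

\paragraph{Proof.}
It suffices to bound the left side of (5) by $\frac{16}{17}\|\Lambda^{1/2}a\|_\pi\|\Lambda^{1/2}b\|_\pi$. In the first case take $S=V$.

In the second case let $a^k,b^k$, $k\ge0$, be the restrictions of $a,b$ to the pairs with $2^{2^{k-1}}<\max(i,j)\le2^{2^k}$. On these pairs $\Lambda\ge100\cdot2^k\ln2$. Apply (5) to nonzero $a^k,b^l$, with $S$ consisting of the points of $V$ not exceeding $2^{2^{\min(k,l)}}$. The resulting bound is
\[
16\cdot2^{\min(k,l)}\ln2\ \|a^k\|_\pi\|b^l\|_\pi\le0.16\cdot2^{-|k-l|/2}\,\|\Lambda^{1/2}a^k\|_\pi\|\Lambda^{1/2}b^l\|_\pi .
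\]
The matrix $(2^{-|k-l|/2})$ is symmetric with row sums below $3+2\sqrt2$, which therefore bounds its norm. Finally, $0.16(3+2\sqrt2)<16/17$.\qed

\subsection{Existence of stable contrasts}

For distinct members $P_1,P_2,\dots$ of $\cP$, bounded measurable functions $\rho_1,\rho_2,\dots$ and a pair $e=(i,j)$ we write
\[
d_e=\|P_i-P_j\|,\qquad B_e=P_i\cdot(\rho_j-\rho_i),\qquad G_e=[\rho_i-\rho_j].
\]
By (1), $i$ is preferred to $j$ under every $Q$ with $\|Q-P_i\|<B_e/G_e$. For a single pair, the Scheff\'e test gives a difference $\rho_i-\rho_j$ with $B_e/G_e=d_e/2$. The difficulty is that the differences for all pairs must come from one collection $(\rho_i)$. The next lemma reduces this problem to one about networks. It is akin to the cyclic monotonicity criterion of Rochet (1987).

\paragraph{Lemma 2.2.1.}
For each pair $e=(i,j)$ in $\{1,\dots,M\}$ let $\Gamma_e$ be a finite convex functional of $\rho_i-\rho_j$ which is unchanged by adding constants. Suppose that for every balanced irreducible network on a subset $V$ of $\{1,\dots,M\}$ there are bounded $\rho_i$, $i\in V$, with
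\[
\sum_e\pi_eB_e=-\sum_{i\in V}P_i\cdot(L\rho)_i>\sum_e\pi_e\Gamma_e .
\]
Then there are bounded $\rho_1,\dots,\rho_M$ with $B_e>\Gamma_e$ for all pairs.

\paragraph{Proof.}
The vectors lying coordinatewise below $(B_e-\Gamma_e)_e$ for some $\rho$ form a convex set. If it misses the open positive orthant, separation gives a nonzero $\pi\ge0$ with $\sum_e\pi_e(B_e-\Gamma_e)\le0$ for all $\rho$. Adding constants $c_i$ to $\rho_i$ changes this sum by $\sum\pi_{ij}(c_j-c_i)$, so $\pi$ is balanced. A balanced network splits into irreducible networks on disjoint sets and isolated points. Choosing $\rho$ on each of these sets as in the assumption, we get a contradiction.\qed

\paragraph{Theorem 2.2.1.}
For every finite or infinite sequence $P_1,P_2,\dots$ there are bounded measurable $\rho_i$ such that for all pairs $e=(i,j)$
\begin{equation}
B_e\ge\frac{d_e^2+G_e^2}{2\Lambda_e},\qquad \Lambda_e=200\ln\max(i,j).\tag{8}
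\end{equation}
For a sequence of length $M$ there are also bounded $\rho_i$ with
\begin{equation}
B_e\ge\frac{d_e^2+G_e^2}{2\Lambda}+\frac{\Lambda}{80}\Var_\lambda(\rho_i-\rho_j),\qquad\Lambda=17\ln M.\tag{9}
\end{equation}

\paragraph{Proof.}
Let the sequence be finite. We verify the assumption of Lemma 2.2.1 with $\Gamma_e$ equal to the right side of (8) or (9), writing $\Lambda_e=\Lambda$ in the second case. Given a network, put for $f=(i,j)$
\[
v_f=\frac{d_f}{\Lambda_f}\operatorname{sign}(p_i-p_j),\qquad\text{and}\qquad\rho(x)=-\sum_f\pi_fv_f(x)\,u^f .
\]
Let $Z=\sum_f\pi_fd_f^2/\Lambda_f>0$. The definition of $u^f$ gives
\[
\sum_e\pi_eB_e=\sum_{f=(i,j)}\pi_f\,(P_i-P_j)\cdot v_f=Z .
\]
Further, $G_e\le\sum_f|\Pi_{ef}|\pi_fd_f/\Lambda_f$, so (7) gives $\sum_e\pi_eG_e^2/\Lambda_e\le(16/17)^2Z$. By the balance, at every $x$
\[
\tfrac12\sum_e\pi_e(\nabla_e\rho)^2=\rho\tp L\rho=-\sum_f\pi_fv_f\nabla_f\rho ,
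\]
whence $\sum_e\pi_e(\nabla_e\rho)^2\le4\sum_f\pi_fv_f^2$. In case (9) the last expression is at most $4Z/\Lambda$. In both cases, therefore,
\[
\sum_e\pi_e\Gamma_e\le Z\Bigl(\frac12+\frac{128}{289}+\frac1{20}\Bigr)<Z .
\]

Now let the sequence be infinite. By (1), $B_{ij}+B_{ji}\le d_{ij}G_{ij}$. Thus (8) implies
\begin{equation}
G_{ij}\le\Lambda_{ij}d_{ij},\qquad\sup|\rho_i-\rho_j|\le B_{ij}+2G_{ij}\le4G_{ij}.\tag{10}
\end{equation}
Take a solution for each initial segment and subtract $\rho_1$ from all its members. By (10), each $\rho_i$ is bounded uniformly in the length of the segment. Pass to a weak$^*$ cluster point in the product of the spaces $L_\infty(\lambda)$. The quantities $B_e$ are weak$^*$ continuous and the essential oscillation is weak$^*$ lower semicontinuous. So (8) holds in the limit, with essential suprema and infima in $G_e$. Outside one null set all the countably many functions and differences lie between their essential bounds. On that set replace each $\rho_i$ by $\rho_i(x_0)$, for one fixed $x_0$ outside it.\qed

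\paragraph{Remark 2.2.1.}
Apart from the variance term, the finite case uses only the fact that $\operatorname{sign}(p_i-p_j)$ is a norming functional of $P_i-P_j$. It therefore holds in every normed space, with affine $\rho_i$ and with $[\,\cdot\,]$ the norm of the linear part. The first lines of the proof of Theorem 3.1.1 then give the following statement. \textsl{For any $M$ points $x_i$ of a normed space there are continuous affine functions $\rho_i$ such that, for every $x$, each minimizer $j$ of $\rho_j(x)$ satisfies}
\[
\|x-x_j\|\le(1+17\ln M)\min_i\|x-x_i\| .
\]
In other words, the Voronoi diagram of any norm is approximated within a logarithmic factor by a power diagram. For the role of power diagrams in the theory of losses see Lambert and Shoham (2009). In particular, the upper bound in (2) holds for the Kolmogorov and Wasserstein-1 distances as well.

\section{MINIMUM PSEUDODISTANCE ESTIMATORS}

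\subsection{Finite families}

\paragraph{Theorem 3.1.1.}
Let $|\cP|=M$ and $\Lambda=17\ln M$. The contrast (9) has $\gamma(\rho)\le\Lambda$. Let $\|Q-P_\theta\|\le\varepsilon$, $t>0$ and $s=t+\ln M$. With probability at least $1-\ee^{-t}$, every $\theta_n\in T(P_n)$ satisfies
\begin{equation}
\|P_{\theta_n}-P_\theta\|\le\Lambda\bigl(\varepsilon+\sqrt{2s/n}\bigr).\tag{11}
\end{equation}
If $p_\theta\le K$, then the same assertion holds with the bound
\begin{equation}
\|P_{\theta_n}-P_\theta\|\le2\Lambda\,(\varepsilon+s/n)+9\sqrt{Ks/n}.\tag{12}
\end{equation}

\paragraph{Proof.}
Write $P_\theta=P_i$, and for $j\ne i$ put $e=(i,j)$ and $w=\rho_i-\rho_j$. By (9), $B_e>0$ and $B_e\ge d_eG_e/\Lambda$. If $j\in T(Q)$ then $Q\cdot w\ge0$, so
\[
B_e\le(Q-P_i)\cdot w\le\varepsilon G_e .
\]
Hence $G_e>0$ and $d_e\le\Lambda\varepsilon$.

By Hoeffding's inequality, with probability at least $1-\ee^{-t}$ we have $(P_n-Q)\cdot w\le G_e\sqrt{2s/n}$ for all $j$. The same argument then gives (11).

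If $p_i\le K$, put $v=\Var_\lambda w$. By (1),
\[
\Var_Qw\le Q\cdot(w-\lambda\cdot w)^2\le Kv+2\varepsilon G_e^2 .
\]
By Bernstein's inequality, with probability at least $1-\ee^{-t}$ every $j\in T(P_n)\setminus\{i\}$ satisfies
\[
B_e\le\varepsilon G_e+\sqrt{\frac{2s\Var_Qw}{n}}+\frac{2G_es}{3n}\le2G_e\Bigl(\varepsilon+\frac sn\Bigr)+\sqrt{\frac{2Kvs}{n}} .
\]
Combine this with (9) and maximize over $G_e$ and $v$. The result is $d_e^2\le4\Lambda^2(\varepsilon+s/n)^2+80Ks/n$, which implies (12).\qed\medskip

The contrast depends on neither $n$ nor $\varepsilon$. For $n\ge\ln^3M$ and fixed $K,t$, the bound (12) is of order $\varepsilon\ln M+\sqrt{(\ln M)/n}$. The second term is the usual minimax order for uncontaminated data. The first is unavoidable for contrasts by Theorem 4.1.1.

\subsection{Compact families}

Let $\cP$ be compact in total variation. Let $N(r)$ be the largest number of its members with mutual distances greater than $r$, and put
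\[
H(r)=\ln\max\{N(r),2\},\qquad J(r)=\int_0^rH(u)\dd u .
\]

\paragraph{Theorem 3.2.1.}
Suppose that $H(r)J(r)\to0$ as $r\downarrow0$. Then there is a bounded contrast, continuous in $P_\theta$ in the supremum norm, such that for all $\varepsilon\ge0$ and $0<r\le1$
\begin{equation}
b_\rho(\varepsilon)\le200H(r)\,\varepsilon+1800\sqrt{H(r)J(r)}.\tag{13}
\end{equation}
If $\|Q-P_\theta\|\le\varepsilon$, then with probability at least $1-\ee^{-t}$ the errors $\|P_{\theta_n}-P_\theta\|$ of all $\theta_n\in T(P_n)$ obey the same bound with $\varepsilon$ replaced by $\varepsilon+\sqrt{2(t+H(r))/n}$.

\paragraph{Proof.}
Choose $P_1$ arbitrarily, and each further $P_i$ as a member of $\cP$ farthest from its predecessors, stopping if $\cP$ is exhausted. Let $\mathcal N_r$ consist of the first $N(r)$ terms. Every member of $\cP$ is within $r$ of $\mathcal N_r$, for otherwise the first $N(r)+1$ terms would have mutual distances greater than $r$. Take the functions $\rho_i$ of (8). For pairs in $\mathcal N_r$ we have $\Lambda_e\le200H(r)$.

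Let $d_{ij}\le r$. Approximate each of $P_i,P_j$ by its nearest points in $\mathcal N_{r2^{-k}}$, $k=0,1,\dots$. These approximations are eventually exact. By (10) and the monotonicity of $H$,
\begin{equation}
G_{ij}\le200\Bigl(3rH(r)+2\sum_{k\ge1}3r2^{-k}H(r2^{-k})\Bigr)\le3000J(r).\tag{14}
\end{equation}
By (10) again, $P_i\mapsto\rho_i$ is uniformly continuous in the supremum norm. It extends continuously to $\cP$, and the bound (14) persists. By compactness, $T(Q)$ is nonempty for every $Q$. By continuity, $P_j\cdot\rho_j\le P_j\cdot\rho_{\tilde\theta}$ for all $j$ and $\tilde\theta$.

Let $\|Q-P_\theta\|\le\varepsilon$ and $\tilde\theta\in T(Q)$. Choose $P_i,P_j\in\mathcal N_r$ within $r$ of $P_\theta,P_{\tilde\theta}$ respectively. Then
\[
Q\cdot(\rho_j-\rho_i)\le Q\cdot(\rho_j-\rho_{\tilde\theta})\le(Q-P_j)\cdot(\rho_j-\rho_{\tilde\theta})\le6000J(r).
\]
If $i\ne j$, put $e=(i,j)$ and $\eta=\varepsilon+r$. We have
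\begin{equation}
(Q-P_i)\cdot(\rho_i-\rho_j)\le\eta G_e,\tag{15}
\end{equation}
and consequently
\[
\frac{d_e^2+G_e^2}{400H(r)}\le B_e\le\eta G_e+6000J(r).
\]
Maximization over $G_e$ gives $d_e\le200H(r)\eta+1550\sqrt{H(r)J(r)}$. In all cases $\|P_{\tilde\theta}-P_\theta\|\le d_{ij}+2r$, with $d_{ii}=0$. Since $r\ln2\le rH(r)\le\sqrt{H(r)J(r)}$, we obtain (13).

Taking $\varepsilon=0$ and $r\downarrow0$ shows that $T(P_\theta)=\{\theta\}$, so $\rho$ is a contrast. Finally, for $P_n$ in place of $Q$, Hoeffding's inequality gives (15) for all $P_j\in\mathcal N_r$ with probability at least $1-\ee^{-t}$, provided that $\eta$ is increased by $\sqrt{2(t+H(r))/n}$. The rest of the argument is unchanged.\qed

\paragraph{Corollary 3.2.1.}
Let $N(r)\le(A/r)^D$ for $0<r\le1$, where $A\ge3$ and $D\ge1$. Then one contrast satisfies, with a universal constant $C$,
\begin{equation}
b_\rho(\varepsilon)\le CD\,\varepsilon\ln(A/\varepsilon)\qquad\text{for all }0<\varepsilon\le1.\tag{16}
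\end{equation}
If $\|Q-P_\theta\|\le\varepsilon$, then with probability at least $1-\ee^{-t}$ its estimates satisfy
\[
\|P_{\theta_n}-P_\theta\|\le CD\ln(An)\Bigl(\varepsilon+\sqrt{(t+D\ln(An))/n}\Bigr).
\]

\paragraph{Proof.}
Here $H(r)\le D\ln(A/r)$ and $J(r)\le2Dr\ln(A/r)$. Take $r=\varepsilon^2$ and $r=1/n$ respectively.\qed\medskip

The corollary applies whenever $\cP$ is a H\"older continuous image of a compact subset of a Euclidean space. The supports may move with the parameter, the densities may be unbounded, and the Fisher information may be singular or infinite.

\subsection{Families with bounded densities}

For estimators that are locally linear in $Q$, He and Simpson (1993) found a bias which grows like the square root of the dimension. The next theorem attains this order, up to logarithms, when the densities are bounded.

\paragraph{Theorem 3.3.1.}
Let $\cP$ consist of $M$ densities bounded by $K$, with mutual distances at least $r$. Then there is a contrast with
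\[
\gamma(\rho)\le128\,\ell\sqrt{\ln M},\qquad\ell=\ln(20K/r).
\]

\paragraph{Proof.}
Put $\Lambda=128\ell\sqrt{\ln M}$. As in Theorem 3.1.1, it suffices to achieve $B_e>d_eG_e/\Lambda$ for all pairs. We use Lemma 2.2.1. Given a network, normalize it by $\sum_e\pi_ed_e^2=1$, and let $\kk_t$ be its kernel for $\mu_i=\frac12\sum_{e\ni i}\pi_ed_e^2$. For $g=(g_i)$ with $g_i\in L_1(\lambda)$ put
\[
\|g\|_\mu^2=\sum_i\mu_i\|g_i\|_1^2,\qquad\|\nabla g\|^2=\sum_e\pi_e\|\nabla_eg\|_1^2,\qquad(U_tg)_z=\sum_i\mu_i\kk_t(i,z)g_i .
\]
The operators $U_t=\exp(-t\mu^{-1}L\tp)$ form a semigroup of averaging operators, and $\|\nabla p\|=1$ for $p=(p_i)$. Let
\[
y_t=-\partial_tU_tp=(L\kk_t)\tp p,\qquad W^2=\int_0^\infty\|y_t\|_\mu^2\dd t<\infty,
\]
and define
\[
\rho_i=-\int_0^\infty\sum_z\mu_z\,\kk_t(i,z)\,\|y_{t,z}\|_1\operatorname{sign}(y_{t,z})\dd t .
\]
Then $\sum_e\pi_eB_e=W^2$. By (3) with $a_e=d_e$, by (4) and by the Cauchy--Schwarz inequality, $\sum_e\pi_ed_eG_e\le2W\sqrt{\ln M}$. It therefore remains to prove that $W>1/(64\ell)$.

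Note that $\ell\ge\ln10$. Put $q=1+1/\ell$ and $F=\|\cdot\|_q^2$. The uniform convexity inequality of Ball et al.\ (1994) gives, for $1<q\le2$,
\[
F(w')\ge F(w)+F'(w)(w'-w)+(q-1)\|w'-w\|_q^2 .
\]
Sum this over the pairs of the reversed network. By the balance and $\|\cdot\|_1\le\|\cdot\|_q$,
\[
-\partial_t\sum_i\mu_iF((U_tg)_i)\ge\|\nabla U_tg\|^2/\ell .
\]
For $A_s=s^{-1}\int_0^sU_t\dd t$, Jensen's inequality now gives
\begin{equation}
\|\nabla A_sg\|^2\le\frac\ell s\sum_i\mu_i\|g_i\|_q^2.\tag{17}
\end{equation}
If $|g_i|\le K$, then $\|g_i\|_q^q\le K^{q-1}\|g_i\|_1$, and hence $\|g_i\|_q\le\ee^2(\|g_i\|_1+\eta)$ for $\eta=K\ee^{-2\ell}$.

Let $s_k=r^22^k$, and let $m$ be the first index with $s_m\ge16K^2\ell$. Then $\ln(s_m/s_0)\le3\ell$. Since $A_s-A_{2s}=\frac12A_s(I-U_s)$,
\begin{equation}
p=(p-A_{s_0}p)+\frac12\sum_{k<m}A_{s_k}(p-U_{s_k}p)+A_{s_m}p.\tag{18}
\end{equation}
We bound $\|\nabla\cdot\|$ of the three parts. Because $d_e\ge r$, we have $\|\nabla g\|\le2\|g\|_\mu/r$ for all $g$. Also $\|p-A_{s_0}p\|_\mu\le rW$, so the first part contributes at most $2W$. By (17) the last part contributes at most $K\sqrt{\ell/s_m}\le1/4$. By (17) and the bound $\sum_{k:s_k\ge t}s_k^{-1/2}\le4\max(t,s_0)^{-1/2}$, the middle part contributes at most
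\[
\frac{\ee^2\sqrt\ell}{2}\sum_{k<m}s_k^{-1/2}\Bigl(\int_0^{s_k}\|y_t\|_\mu\dd t+\eta\Bigr)
\le2\ee^2\sqrt\ell\,\Bigl(W\sqrt{1+3\ell}+\frac\eta r\Bigr)\le30\,\ell W+\frac14 .
\]
Here we used $\eta/r=\ee^{-\ell}/20$. Thus (18) yields $1\le31\ell W+\frac12$, as required.\qed

\paragraph{Example 3.3.1.}
Let $\cP$ be as in Corollary 3.2.1, with densities bounded by $K$, and let $\varepsilon\le1$ be known. Apply the theorem to a maximal subfamily with mutual distances greater than $\varepsilon$. Every $Q$ within $\varepsilon$ of $\cP$ is within $2\varepsilon$ of this subfamily. The resulting functional therefore has bias $O(\varepsilon\sqrt D\,\ln^{3/2}(AK/\varepsilon))$ on all of $\cP$. It is Fisher consistent only on the subfamily.

\section{LIMITS OF DECOMPOSABILITY}

\subsection{Lower bounds for all contrasts}

In this subsection $\lambda$ is uniform on $[0,1]$. No regularity of the contrasts is assumed, and the unfavourable laws $Q$ are ordinary gross-error mixtures equivalent to $\lambda$.

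\paragraph{Theorem 4.1.1.}
For every $m\ge2$ there are two families, each of $2^m$ densities with values in $[\frac12,\frac32]$, with the following properties.\medskip\newline
\textbf{(a)} In the first family the mutual distances are at least $2^{-m}$, and all members are at distance $2^{-m}$ from $\lambda$. For every contrast there are $\theta$ and $Q$ with $\|Q-P_\theta\|\le2^{1-m}/m$ and $\theta\notin T(Q)$. In particular $\gamma(\rho)\ge m/2$.\medskip\newline
\textbf{(b)} In the second family the mutual distances are at least $1/(6\sqrt m)$, and every contrast has $\gamma(\rho)\ge\sqrt m/9$.

\paragraph{Proof.}
Let $\Theta=\{-1,1\}^m$, and let $\theta^k$ denote $\theta$ with the $k$-th sign changed. Divide $[0,1]$ into equal intervals labelled by $(k,z)\in\{1,\dots,m\}\times\Theta$. Write $\mathsf E$ for the uniform average over a cube. Take a symmetric function $\varphi\ge0$ of $m-1$ signs with $\mathsf E\varphi=1$ and $c=\mathsf E\,y_l\varphi(y)>0$. For $0<\tau\le1/(2\max\varphi)$ put
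\[
p_\theta(k,z)=1+\tau\,y_k\,\varphi(y_{-k}),\qquad y=(\theta_1z_1,\dots,\theta_mz_m),
\]
where $y_{-k}$ omits the $k$-th coordinate. These are densities with values in $[\frac12,\frac32]$, at distance $\tau$ from $\lambda$.

Let $\theta\ne\tilde\theta$ and fix $k$. If $\theta_k\ne\tilde\theta_k$, then $\mathsf E|p_\theta(k,\cdot)-p_{\tilde\theta}(k,\cdot)|=2\tau$. Otherwise $\theta_l\ne\tilde\theta_l$ for some $l\ne k$, and integration against $y_ky_l$ shows that this average is at least $2\tau c$. As $c\le1$,
\begin{equation}
\|P_\theta-P_{\tilde\theta}\|\ge2\tau c.\tag{19}
\end{equation}

Put $\Delta\varphi(y)=\frac12\sum_l(\varphi(y)-\varphi(y^l))$ and $\chi=\varphi+\Delta\varphi$. The signed measure $\sum_l(P_\theta-P_{\theta^l})$ has density $2\tau y_k\chi(y_{-k})$ at $(k,z)$. Let $R_{\theta,k}$ be its negative part, restricted to the intervals with first label $k$. Its mass is
\[
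\kappa=\tau\,\mathsf E|\chi|/m .
\]
The positive part on the same intervals is $R_{\theta^k,k}$, because changing $\theta_k$ changes only the sign $y_k$. Therefore, for every $\theta$,
\[
\sum_k(P_\theta+R_{\theta,k})=\sum_k(P_{\theta^k}+R_{\theta^k,k}).
\]
Integrate $\rho_\theta$ against both sides and sum over $\theta$. This gives, for every contrast,
\begin{equation}
\sum_{\theta,k}(P_\theta+R_{\theta,k})\cdot(\rho_{\theta^k}-\rho_\theta)=0.\tag{20}
\end{equation}
Choose a nonpositive term of (20). In both constructions below $0<\kappa<1$, so $Q=(1-\kappa)P_\theta+R_{\theta,k}$ is a probability measure with $\|Q-P_\theta\|\le2\kappa$. Since $P_\theta\cdot(\rho_{\theta^k}-\rho_\theta)>0$, we have $Q\cdot\rho_{\theta^k}<Q\cdot\rho_\theta$. Thus $\theta\notin T(Q)$, and (19) gives
\[
\gamma(\rho)\ge mc/\mathsf E|\chi| .
\]

For (a) take $\tau=2^{-m}$ and
\[
\varphi(y)=\int_0^1\prod_{l=1}^{m-1}(1+sy_l)\dd s=\sum_{I\subset\{1,\dots,m-1\}}\frac1{|I|+1}\prod_{l\in I}y_l .
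\]
Then $0\le\varphi\le2^{m-1}$ and $c=\frac12$. The operator $\Delta$ multiplies the monomial indexed by $I$ by $|I|$. Hence $\chi=\prod_l(1+y_l)$ and $\mathsf E|\chi|=1$.

For (b) take $\tau=\frac14$ and $\varphi=1+\sin S$, where $S=m^{-1/2}\sum_{l<m}y_l$. Then
\[
c=\sin(m^{-1/2})\cos^{m-2}(m^{-1/2})\ge\frac1{3\sqrt m}.
\]
Taylor's formula gives $|\Delta\varphi-S\cos S|\le1$, so that $1=\mathsf E\chi\le\mathsf E|\chi|\le3$.\qed\medskip

Part (a) completes the proof of (2). Part (b) shows that Theorem 3.3.1 is sharp up to the factor $\ell$, which for this family is $O(\ln\ln M)$.

\paragraph{Corollary 4.1.1.}
There is a compact family with $N(r)\le5/r$ for $r\le1$ in which every contrast has
\[
b_\rho(\varepsilon)\ge\tfrac1{12}\,\varepsilon\ln(1/\varepsilon)\qquad\text{for all }0<\varepsilon<\tfrac14 .
\]
Thus the dependence on $\varepsilon$ in (16) is optimal already for $D=1$.

\paragraph{Proof.}
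Take $\lambda$ together with the families (a) for all $m\ge2$. This set is compact. The measure $\lambda$ and the members with $2^{-m}\le r/2$ are within $r$ of one another, and there are at most $4/r$ other members. Each member of the $m$-th family is at distance at least $2^{-m-1}$ from all other members of the union.

Let $m$ be the least integer with $2^{1-m}/m\le\varepsilon$, so that $m\ge3$. By (a), $b_\rho(\varepsilon)\ge2^{-m-1}$, and by the minimality of $m$ this exceeds $\varepsilon(m-1)/8$. Finally, $1/\varepsilon\le m2^{m-1}\le4^{m-1}$.\qed

\subsection{Application in a smooth location family}

The last family is countable. For smooth contrasts an obstruction of the same kind appears in the influence functions of smooth families. Let $p_\theta(x)=p(x-\theta)$ on the torus $\mathbb R^2/\mathbb Z^2$. Consider an estimating function $\psi(x,\theta)\in\mathbb R^2$ with $P_\theta\cdot\psi(\cdot,\theta)=0$ and nonsingular matrices $I(\theta)=P_\theta\cdot\partial_\theta\psi(\cdot,\theta)$. Its influence function and gross-error sensitivity are
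\[
\mathrm{IF}(x;\theta)=-I(\theta)^{-1}\psi(x,\theta),\qquad\gamma^*(\psi)=\sup_{x,\theta}|\mathrm{IF}(x;\theta)| .
\]
Call a contrast \textsl{smooth} if it is bounded, has two bounded derivatives that are continuous in $\theta$, and gives nonsingular matrices $I(\theta)$ for $\psi=\nabla_\theta\rho$.

\paragraph{Theorem 4.2.1.}
For every $\Gamma>0$ there are a positive $C^\infty$ density $p$ and a $C^\infty$ estimating function $\psi$ such that $\gamma^*(\nabla_\theta\rho)\ge\Gamma\gamma^*(\psi)$ for all smooth contrasts.

\paragraph{Proof.}
Let $\mathcal G$ be the Green function of the torus, $\nabla^2\mathcal G=\delta_0-1$. It is even. In polar coordinates $(r,\omega)$ it differs from $(2\pi)^{-1}\ln r$ by a smooth function on $r<\frac12$. Let $g$ be a smooth radial probability density supported in $r<\eta<\frac1{20}$. Put $p=1+\tau\,\partial_1(\mathcal G*g)$, with $\tau>0$ so small that $p>0$. Then $\nabla^2p=\tau\,\partial_1g$.

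For a smooth contrast, $I(\theta)$ is a Hessian at a minimum, hence symmetric and positive definite. So $|\nabla_\theta\rho|\le\gamma^*(\nabla_\theta\rho)\operatorname{tr}I(\theta)$. Differentiation of $P_\theta\cdot\nabla_\theta\rho_\theta=0$ gives $\operatorname{tr}I(\theta)=-\int\langle\nabla_\theta\rho_\theta,\nabla_\theta p_\theta\rangle\dd x$. Integrating by parts twice in $\theta$, we obtain
\begin{align*}
\int\operatorname{tr}I(\theta)\dd\theta&=\iint\rho_\theta(x)\,\nabla^2p(x-\theta)\dd x\dd\theta
=\tau\iint\partial_{\theta_1}\rho_\theta(x)\,g(x-\theta)\dd x\dd\theta\\
&\le\tau\,\gamma^*(\nabla_\theta\rho)\int\operatorname{tr}I(\theta)\dd\theta .
\end{align*}
Therefore $\gamma^*(\nabla_\theta\rho)\ge1/\tau$.

Now let $\psi(x,\theta)=\psi_0(x-\theta)$ with $\psi_0=\zeta(r)(\cos2\omega,\sin2\omega)\tp$. Here $0\le\zeta\le1$ is smooth, supported in $(\eta,\frac13)$ and equal to 1 on $[2\eta,\frac14]$. The function $\psi_0$ is even with zero integral, and $p-1$ is odd. Hence $\int\psi_0p\dd x=0$. On the support of $\psi_0$, the mean value property of $\ln r$ gives
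\[
\nabla p=-\frac{\tau}{2\pi r^2}(\cos2\omega,\sin2\omega)\tp+O(\tau)
\]
uniformly in $\eta$. Thus $I(\theta)=\int\psi_0(\nabla p)\tp\dd x$ equals $-\frac\tau2\ln(1/\eta)$ times the unit matrix, plus $O(\tau)$. It follows that $\gamma^*(\psi)\le(2+o(1))/(\tau\ln(1/\eta))$ as $\eta\downarrow0$.\qed

\paragraph{Remark 4.2.1.}
The example exploits the fact that the $L_1$ norm of a Laplacian does not control the other second derivatives (Ornstein (1962)). A gap between loss minimization and estimating equations in terms of asymptotic variance was studied by Dimitriadis et al.\ (2020).

\paragraph{Conclusion 4.2.1.}
In the worst case, decomposability costs a bias factor of the order of the entropy $\ln M$ of the family. In finite-dimensional compact families the optimal worst-case bias is of order $\varepsilon\ln(1/\varepsilon)$ instead of $\varepsilon$. The lower bounds apply to all subdivergence, power pseudodistance and R\'enyi pseudodistance estimators, whatever their tuning. The contrasts attaining the upper bounds depend on the whole family, and no asymptotic efficiency is claimed for them.

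\paragraph{Problem 4.2.1.}
The exact dependence on $D$ in (16) remains open. Theorem 4.1.1(b) shows that a factor $\sqrt D$ is needed. Can $D$ be replaced by $\sqrt D$, up to logarithms, when the densities are unbounded?

\section*{REFERENCES}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Ball, K., Carlen, E.\,A. and Lieb, E.\,H. (1994). Sharp uniform convexity and smoothness inequalities for trace norms. \textit{Invent. Math.} 115.
\item Basu, A., Harris, I.\,R., Hjort, N.\,L. and Jones, M.\,C. (1998). Robust and efficient estimation by minimising a density power divergence. \textit{Biometrika} 85.
\item Briol, F.-X., Barp, A., Duncan, A.\,B. and Girolami, M. (2019). Statistical inference for generative models with maximum mean discrepancy. arXiv:1906.05944.
\item Broniatowski, M. and Vajda, I. (2009). Several applications of divergence criteria in continuous families. arXiv:0911.0937.
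\item Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \textit{Electron. J. Statist.} 10.
\item Ch\'erief-Abdellatif, B.-E. and Alquier, P. (2022). Finite sample properties of parametric MMD estimation: robustness to misspecification and dependence. \textit{Bernoulli} 28.
\item Devroye, L. and Lugosi, G. (2001). \textit{Combinatorial Methods in Density Estimation.} Springer.
\item Dimitriadis, T., Fissler, T. and Ziegel, J. (2020). The efficiency gap. arXiv:2010.14146.
\item Donoho, D.\,L. and Liu, R.\,C. (1988). The ``automatic'' robustness of minimum distance functionals. \textit{Ann. Statist.} 16.
\item Fujisawa, H. and Eguchi, S. (2008). Robust parameter estimation with a small bias against heavy contamination. \textit{J. Multivariate Anal.} 99.
\item Gopi, S., Kamath, G., Kulkarni, J., Nikolov, A., Wu, Z.\,S. and Zhang, H. (2020). Locally private hypothesis selection. arXiv:2002.09465.
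\item Gurel-Gurevich, O., Nachmias, A. and Sachdeva, S. (2026). A tight bound on localization of electrical flows. Preprint.
\item He, X. and Simpson, D.\,G. (1993). Lower bounds for contamination bias: globally minimax versus locally linear estimation. \textit{Ann. Statist.} 21.
\item Jones, M.\,C., Hjort, N.\,L., Harris, I.\,R. and Basu, A. (2001). A comparison of related density-based minimum divergence estimators. \textit{Biometrika} 88.
\item Lambert, N. and Shoham, Y. (2009). Eliciting truthful answers to multiple-choice questions. \textit{Proc. ACM Conf. Electronic Commerce.}
\item Ornstein, D. (1962). A non-inequality for differential operators in the $L_1$ norm. \textit{Arch. Rational Mech. Anal.} 11.
\item Rochet, J.-C. (1987). A necessary and sufficient condition for rationalizability in a quasi-linear context. \textit{J. Math. Econom.} 16.
\item Schild, A., Rao, S. and Srivastava, N. (2018). Localization of electrical flows. \textit{Proc. ACM--SIAM Symp. Discrete Algorithms.}
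\item Yatracos, Y.\,G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. \textit{Ann. Statist.} 13.
\end{list}}

\end{document}
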